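\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ball}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dop}{D_{\rm op}}
\newcommand{\idea}{\noindent\emph{Proof idea.} }
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\PoR}{PoR}

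\title{\textbf{The Likelihood Quotient without Weak Evidence:}\\
Exact, Free, and Nearly Free Relearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that rebuilds an ambiguity set after each observation need not agree with the Bayesian update of the previous set. Yan\c{c} (2026) characterized the rules that do, assuming that evidence can be arbitrarily weak. That assumption excludes almost every finite experiment, and we remove it. For arbitrary, even time-varying, evidence we classify all continuous compatible rules and determine when concentration forces ambiguity to vanish. We then weaken equality of sets to a zero Price of Relearning. For almost every menu of experiments with at least as many outcomes in total as parameters, a finite sign test decides whether the classification survives up to predictive equivalence. Finally, we determine the modulus of stability for every menu containing an experiment of full row rank. For almost every experiment with $m$ parameters and $n>m$ outcomes, a welfare loss $\varepsilon$ puts a Lipschitz rule locally within $\varepsilon^{(n-m)/(n-1)+o(1)}$ of a compatible one, and this exponent is optimal.
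\end{abstract}

\noindent\textbf{Keywords:} ambiguity provenance; likelihood quotient; Price of Relearning; stability.

\section{Introduction}

Much of the evidence that a firm collects comes in discrete steps. A customer buys or leaves, a component passes or fails, and each outcome moves the odds by an amount that cannot be made small. A firm that rebuilds its ambiguity set after each such outcome would like to know whether it still judges plans by the models it started with.

\citet{Yanc2026} calls a reconstruction rule \emph{compatible} when the rebuilt set equals the prior-by-prior update of the earlier one. The likelihood-quotient characterization, Theorem~3.7 of that paper, assumes \emph{weak-evidence richness}: the set $L$ of centered log-likelihood increments has $0$ in its closure. It concludes that a continuous compatible rule is time independent, with a shape that depends on the posterior only modulo the closed group $G_L$ generated by $L$. It also shows that concentration at a set of anchors eliminates all ambiguity precisely when the anchors are dense modulo $G_L$. A finite experiment meets the hypothesis only if one of its outcomes is completely uninformative.

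\paragraph{Moving Quotient Principle.}
\emph{Evidence restricts the shape of an ambiguity set through the differences between its log-likelihood increments. The part common to all outcomes acts as a clock. Concentration conflicts with inheritance only when that clock is recurrent.}

We take three questions in turn, each asking less of the rule than the one before. \emph{Which rules are exactly compatible?} Theorem~\ref{thm:main} answers this for arbitrary evidence, and Corollary~\ref{cor:scope} gives the necessary and sufficient hypothesis for each conclusion of the earlier theorem. \emph{Which rules cost nothing?} Theorems~\ref{thm:free} and~\ref{thm:test} study when a zero Price of Relearning already forces the quotient form, even though no single experiment may reveal the ambiguity set. \emph{Which rules cost little?} Theorems~\ref{thm:stable} and~\ref{thm:exponent} bound the distance to the quotient form by the welfare loss, at the optimal rate.

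\paragraph{Relation to the literature.}
The closest work is \citet{Yanc2026}. We take from it the model, the passage from sets to shapes, the use of a cutoff in the anchor converse, the separation of evaluators by a safe and a risky act, and the upper bound in Proposition~\ref{prop:por}. Prior-by-prior updating and rectangular evaluation are treated by \citet{Pires2002} and \citet{ES2003}. Commutation with Bayes' rule is studied for neighborhoods of priors by \citet{Wasserman1992} and for belief distortions by \citet{CMR2023}. \citet{Lim2026} characterizes the sets of priors that are recovered by averaging their posterior sets. Several of our tools are classical. The group generated by differences of increments governs periodicity and space--time harmonic functions of random walks \citep{CD1960}. Cones of acceptable and called-off bets come from \citet{Walley1991}. The limits of rescaled subspaces behind our sign test are in the spirit of \citet{Bergman1971}. The stability exponent is evaluated by the usual transference method of Diophantine approximation \citep{Cassels1957,Ban1993}.

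\section{Controlled Evidence and Reconstruction Rules}

\subsection{Log-ratio coordinates}

Let $\Theta=\{1,\dots,m\}$, $m\ge2$, and $X=\{x\in\R^m:\sum_ix_i=0\}$. Products, quotients and exponentials of vectors are componentwise. The map $\sigma(x)=e^x/\sum_ie^{x_i}$ identifies $X$ with the open simplex. Its inverse is the centered logarithm $\clr$. Updating by a positive likelihood $\lambda$ is translation by $\clr\lambda$.

We use the norm $\|x\|=\max_ix_i-\min_ix_i$, its closed balls $\Ball_r$ about $0$, and the Hausdorff metric $d$ on the space $\K$ of nonempty compact subsets of $X$. The map $\sigma$ is Lipschitz, and it is bi-Lipschitz on bounded sets. For $A\in\K$, let $\co A=\clr(\conv\sigma A)$ be the hull under mixing of priors. Then
\begin{equation}\label{eq:hull}
\co(A+x)=\co A+x,\qquad d(\co A,\co B)\le d(A,B),\qquad \co\Ball_r=\Ball_r .
\end{equation}
The first identity holds because multiplication by $e^x$ is linear. The other two statements hold because $\|x-y\|\le r$ means that $e^x\le ce^y\le e^re^x$ for some $c>0$, and such inequalities can be added.

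A \emph{rule} is a sequence of continuous maps $\Psi_t:X\to\K$, $t\ge0$. The set $\Psi_t(x)$ is the ambiguity built at date $t$ from the nominal posterior $x$, and $S_t(x)=\Psi_t(x)-x$ is its \emph{shape}. The \emph{singleton rule} has $S_t\equiv\{0\}$. A rule is \emph{$M$-regular} if every $S_t$ is $M$-Lipschitz and takes values inside $\Ball_M$.

\subsection{Finite menus and welfare}\label{sec:menus}

A \emph{menu} is a finite family of experiments $a$. Each is a stochastic $m\times n_a$ matrix $P^a$ with positive entries and $n_a\ge2$. A \emph{letter} $e=(a,y)$ is an experiment together with an outcome, and there are $N=\sum_an_a$ letters. Let $\lambda_e$ be the corresponding column, $\ell_e=\clr\lambda_e$, and $L=\{\ell_e\}$. For a word $w$ of length $|w|\ge0$, let $\lambda_w$ and $\ell_w$ be the product and the sum over its letters. ``Almost every menu'' refers to Lebesgue measure with $m$ and the $n_a$ fixed. The predictive set of $A\in\K$ is
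\[
\Pred_a(A)=\conv\{\sigma(x)P^a:x\in A\}.
\]

At each date $t<T$ an action consists of an experiment and a binary label. The label can affect rewards only. A history $h_t$ records actions and outcomes. Together with a nominal prior $x_0$, it determines the posteriors $x_1,\dots,x_t$. The evaluator of vintage $s\le t$ uses
\[
K_{s,t}(h_t,a)=\Pred_a\bigl(\Psi_s(x_s)+x_t-x_s\bigr).
\]
Rewards are terminal and satisfy $|g(h_T)|\le1$. Bounded discounted stage rewards can be absorbed in $g$ after rescaling. If the policy $\pi$ selects experiment $a$ at $h_t$, its values are
\[
V^\pi_{s,T}=g,\qquad V^\pi_{s,t}(h_t)=\min_{q\in K_{s,t}(h_t,a)}\sum_yq(y)V^\pi_{s,t+1}(h_t,\pi_t(h_t),y).
\]
A pure policy is a subgame-perfect equilibrium (SPE) if its action at every $h_t$ is optimal for vintage $t$, given its later actions. The worst-case \emph{Price of Relearning} is
\[
\PoR_T(\Psi)=\sup_{x_0,\,g}\ \sup_{\pi\ {\rm SPE}}\Bigl[\max_{\pi'}V^{\pi'}_{0,0}-V^\pi_{0,0}\Bigr].
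\]
This is the worst-equilibrium divergence of \citet[Section~7]{Yanc2026}, maximized over the nominal prior.

\subsection{A minimal periodic example}

The two-state example of \citet[Section~2.3]{Yanc2026} has a signal of accuracy $0.8$, which moves the log odds $\xi$ by $\pm\log4$. At date $t$, place around $\xi$ an interval of half-width
\[
1+\dist\bigl(\xi/\log4-t,\ 2\Z\bigr).
\]
Each observation changes $\xi/\log4-t$ by $0$ or $-2$, so the rebuilt interval is exactly the inherited one. Yet at $\xi=0$ the half-width alternates between $1$ and $2$. Without weak evidence, therefore, the conclusion of the characterization has to change.

\section{Preserving Provenance under Arbitrary Evidence}

\subsection{The moving quotient}

Let $L_0,L_1,\dots$ be arbitrary nonempty subsets of $X$.

\begin{definition}[Compatibility and forcing]
A rule is \emph{compatible} if $\Psi_{t+1}(x+\ell)=\Psi_t(x)+\ell$ for all $t\ge0$, $x\in X$ and $\ell\in L_t$. A point $x^\star$ is an \emph{anchor} of the rule if $d(\Psi_t(x_t),\{x^\star\})\to0$ along some sequence $x_t\to x^\star$. A set $\A\subseteq X$ is \emph{forcing} if the singleton rule is the only compatible rule that has every point of $\A$ as an anchor.
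\end{definition}

Let $H$ be the closed group generated by $\bigcup_t(L_t-L_t)$, and write $[x]$ for the class of $x$ in $X/H$. The \emph{phase}
\[
\omega_t=[\ell_0+\dots+\ell_{t-1}],\qquad \ell_s\in L_s,
\]
does not depend on the increments chosen. Let $\Omega$ be the set of subsequential limits of $(\omega_t)$, which may be empty.

\begin{theorem}[Moving-quotient characterization]\label{thm:main}
A rule is compatible if and only if there is a continuous map $\C:X/H\to\K$, necessarily unique, such that
\begin{equation}\label{eq:moving}
\boxed{\Psi_t(x)=x+\C([x]-\omega_t)\qquad\forall t\ge0,\ x\in X.}
\end{equation}
A set $\A$ is forcing if and only if $[\A]-\Omega$ is dense in $X/H$.
\end{theorem}

\idea Two histories of equal length that reach the same posterior must start from the same shape. This gives the periods $H$. An anchor annihilates the shape wherever the moving argument accumulates. The proof, which is elementary, is in EC.1.

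\subsection{The exact scope of the stationary theory}

From now on $L_t=L$. Write $H_L$ for $H$ and fix $\bar\ell\in L$. Then $\omega_t=t\omega$ with $\omega=[\bar\ell]$. A rule has the \emph{stationary form} if its shape is one $G_L$-periodic map, the same at all dates.

\begin{corollary}[Necessary and sufficient hypotheses]\label{cor:scope}
\leavevmode
\begin{enumerate}
\item All compatible rules have the stationary form if and only if $L\subseteq H_L$.
\item If $0$ lies in the affine hull $\aff L$, then $\A$ is forcing if and only if $\A+G_L$ is dense in $X$. If $0\notin\aff L$, no set is forcing: some compatible rule is nowhere singleton-valued and has every point as an anchor.
\item A single point is forcing if and only if $G_L=X$.
\end{enumerate}
\end{corollary}

If $0\in\overline L$, then $L\subseteq\overline{L-L}\subseteq H_L$ and $0\in\aff L$. Parts (i) and (ii) then reduce to Theorem~3.7 of \citet{Yanc2026}. Part (iii) removes weak evidence from the compatibility--concentration trilemma, Corollary~3.9 there, and supplies its converse.

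When $0\notin\aff L$, a linear functional equals $1$ on $L$ and so counts observations. A rule can use it to shrink at every fixed posterior while keeping its shape along every realized path.

\begin{proposition}[Outcomes versus parameters]\label{prop:generic}
For almost every menu the following hold.
\begin{enumerate}
\item If $N<m$, then $0\notin\aff L$, so no set is forcing.
\item If $N=m$, then $H_L$ is a lattice of full rank and $G_L=X$. Compatible rules correspond to continuous maps on an $(m-1)$-torus, and one anchor is forcing.
\item If $N>m$, then $H_L=X$. Every compatible rule has one fixed shape, and one anchor is forcing.
\end{enumerate}
\end{proposition}

\section{When Relearning Is Free}

Equality of sets is more than a decision maker needs, because rewards depend on outcomes and not directly on the parameter. Fix a menu, and call a rule \emph{free} if $\PoR_T(\Psi)=0$ for every $T$.

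\subsection{From welfare to prediction}

For compact convex sets of laws, let $\Dop$ be the largest difference of their lower expectations over payoffs bounded by $1$. It equals their $\ell_1$ Hausdorff distance \citep[Proposition~4.2]{Yanc2026}. Let $\delta_T(\Psi)$ be the supremum of $\Dop(K_{0,t},K_{s,t})$ over $s\le t<T$, nominal priors, histories and experiments. Let $\eta$ be the smallest probability in the menu.

\begin{proposition}[Two-sided welfare bound]\label{prop:por}
Every rule satisfies
\[
\tfrac18\eta^T\delta_T(\Psi)\le\PoR_T(\Psi)\le2T^2\delta_T(\Psi).
\]
\end{proposition}

\begin{definition}[Predictive equivalence and rigidity]
Write $A\approx B$ if $\Pred_a(A+\ell_w)=\Pred_a(B+\ell_w)$ for all experiments $a$ and words $w$. Two rules are \emph{equivalent} if $\Psi_t(x)\approx\widetilde\Psi_t(x)$ for all $t$ and $x$. The menu is \emph{rigid} if every free rule is equivalent to a compatible rule.
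\end{definition}

Equivalent rules have the same kernels $K_{s,t}$, and hence the same values and equilibria. By Proposition~\ref{prop:por}, a rule is free if and only if
\begin{equation}\label{eq:free}
\Psi_{|w|}(x+\ell_w)\approx\Psi_0(x)+\ell_w\qquad\text{for all }x\text{ and }w.
\end{equation}
In particular, every rule equivalent to a compatible rule is free. The converse is harder, because updating need not be invertible on equivalence classes: two sets that differ in today's predictions may agree in all later ones.

\subsection{The behavioral characterization}

Let $U_a\subseteq\R^m$ be the column space of $P^a$, let $U=\bigcup_aU_a$, and put
\[
W=\overline{\textstyle\bigcup_w\lambda_wU}.
\]
A vector in $\lambda_wU_a$ lists, parameter by parameter, the mean payoff of a bet on experiment $a$ that is called off unless $w$ occurs first. A vector is \emph{mixed} if it has both a positive and a negative entry. The menu is \emph{persistent} if, for every letter $e$, the cone $\lambda_eW$ contains every mixed vector of $U$.

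\begin{theorem}[Zero-price characterization]\label{thm:free}
\leavevmode
\begin{enumerate}
\item A persistent menu is rigid. Thus a rule is free if and only if it is equivalent to a rule of the form \eqref{eq:moving}.
\item A menu is persistent if $0$ lies in the relative interior of $\conv L$, or if some $P^a$ has rank $m$. In the second case $\Psi$ is free if and only if $\co\Psi$ itself has the form \eqref{eq:moving}.
\item For every menu, a time-independent $M$-regular rule is free if and only if it is equivalent to a rule of the stationary form.
\end{enumerate}
\end{theorem}

\idea Persistence lets us cancel an observation from both sides of $\approx$. The initial shape is then periodic up to equivalence, and a gluing lemma produces a continuous representative that is exactly periodic. For (iii) we take limits of shapes inherited from the remote past. EC.2 gives the arguments.

\subsection{A finite test for rigidity}

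For $\nu\in\R^N$ put $\ell_\nu=\sum_e\nu_e\ell_e$. A set $J\subseteq\Theta$ \emph{ties for last} if $J\subseteq\arg\min_i\ell_{\nu,i}$ for some nonzero $\nu\ge0$. In other words, some outcome frequencies make all members of $J$ least likely.

\begin{definition}[Sign test]
A menu passes the \emph{sign test} if, for every mixed $v\in U$ with no zero entry, there is a nonzero $c\in U$ whose support ties for last and which satisfies $c_iv_i\ge0$ for all $i$.
\end{definition}

Only sign patterns matter, so the test consists of finitely many linear feasibility problems.

\begin{theorem}[Rigidity criterion]\label{thm:test}
Almost every menu that passes the sign test is persistent. No menu that fails the test and has $0\in\aff L$ is rigid. Consequently, for almost every menu with $N\ge m$,
\[
\boxed{\text{rigid}\iff\text{persistent}\iff\text{the sign test is passed}.}
\]
\end{theorem}

\idea If a bet placed after a long history has stakes of comparable size under all parameters, its conditional payoff must concentrate on the least likely ones. The test records which sign patterns can recur in this way. A pattern that does not recur supports a change in the date-$0$ set that no later bet detects. See EC.2.

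\begin{corollary}[Two thresholds]\label{cor:thresholds}
\leavevmode
\begin{enumerate}
\item If $m\le3$, almost every menu is rigid. If $m\ge4$, there is a nonempty open set of menus of binary experiments of which almost none is rigid.
\item For almost every single experiment with $n$ outcomes, some free rule other than the singleton rule has an anchor if and only if $n<m$.
\end{enumerate}
\end{corollary}

\section{When Relearning Is Nearly Free}

Fix a menu, $T\ge2$, $M\ge1$ and $r\ge\max\{1,\max_e\|\ell_e\|\}$. The largest local distance from compatibility that a welfare loss $\varepsilon$ can conceal is
\[
\mathcal R(\varepsilon)=\sup_{\substack{\Psi\ M\text{-regular}\\ \PoR_T(\Psi)\le\varepsilon}}\ \inf_{\widetilde\Psi\text{ compatible}}\ \sup_{t<T,\ \|x\|\le r}d\bigl(\co\Psi_t(x),\co\widetilde\Psi_t(x)\bigr).
\]
Choose a letter with increment $\bar\ell$. Let $E$ be the matrix whose columns are $\ell_e-\bar\ell$ for the other $N-1$ letters, so that $E\Z^{N-1}$ is dense in $H_L$. Define
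\[
\varrho_\varepsilon(x)=\min_{k\in\Z^{N-1}}\bigl(\varepsilon|k|_1+\|x-Ek\|\bigr),\qquad
\vartheta(\varepsilon)=\varepsilon+\sup_{h\in H_L,\ \|h\|\le1}\varrho_\varepsilon(h).
\]
Below, $c$ and $C$ denote positive constants that depend only on the menu, $T$, $M$ and $r$.

\begin{theorem}[Modulus of stability]\label{thm:stable}
If some $P^a$ has rank $m$, then
\[
c\,\vartheta(\varepsilon)\le\mathcal R(\varepsilon)\le C\,\vartheta(\varepsilon)\qquad(0<\varepsilon\le1).
\]
In particular, $\mathcal R(\varepsilon)$ has order $\varepsilon$ when $H_L$ is discrete.
\end{theorem}

\begin{theorem}[Optimal exponent]\label{thm:exponent}
For almost every single experiment with $n=m$ outcomes, $\mathcal R(\varepsilon)$ has order $\varepsilon$. For almost every single experiment with $n>m$ outcomes and all $0<\varepsilon\le1/2$,
\[
\boxed{c\,\varepsilon^{\frac{n-m}{n-1}}\le\mathcal R(\varepsilon)\le C\,\varepsilon^{\frac{n-m}{n-1}}\bigl(\log\tfrac1\varepsilon\bigr)^{\frac2{n-1}}.}
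\]
\end{theorem}

\idea Exchanging one outcome for another moves the initial shape by $O(\varepsilon)$, and any remaining displacement costs its length. The cheapest combination is $\varrho_\varepsilon$, and balls of that radius attain it. Its size is a question of inhomogeneous Diophantine approximation. EC.3 proves both theorems.

\section{Discussion and Conclusion}

The likelihood quotient needs no richness assumption once it is formed from differences of increments and allowed to move with the date. The two conclusions of the weak-evidence theory then separate. Stationarity is the arithmetic condition $L\subseteq H_L$, whereas the conflict with concentration is the linear condition $0\in\aff L$. On rigid menus the same quotient describes every rule that loses no welfare. Stability is not monotone in the number of outcomes: the generic exponent falls from $1$ at $n=m$ to $1/m$ at $n=m+1$, and then rises toward $1$.

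Two points remain open. We have not shown that the sign test is necessary when $0\notin\aff L$, and the bounds of Theorem~\ref{thm:exponent} differ by a logarithmic factor.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic Companion}\end{center}

\noindent Throughout, $\Gamma$ is the group generated by $L$, so that $G_L=\overline\Gamma$.

\section{Proofs for the Moving Quotient}

\subsection{Representation and anchors}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compatibility says that $S_{t+1}(x)=S_t(x-\ell)$ for $\ell\in L_t$. Hence
\[
S_t(x)=S_0(x-\ell_0-\dots-\ell_{t-1})
\]
for every choice of $\ell_s\in L_s$. Changing one increment shows that each element of $L_s-L_s$ is a period of $S_0$. The periods of a continuous map form a closed group, so $S_0(x)=\C([x])$ for a unique continuous $\C$. This gives \eqref{eq:moving}. The converse follows from $[x+\ell]-\omega_{t+1}=[x]-\omega_t$.

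Let $x^\star$ be an anchor, with sequence $x_t$. Then $\C([x_t]-\omega_t)\to\{0\}$. Passing to subsequences gives $\C=\{0\}$ on $[x^\star]-\Omega$. If $[\A]-\Omega$ is dense, continuity therefore forces the singleton rule.

Suppose that it is not dense. Since $X/H$ is locally compact and metrizable, there is a nonzero continuous $\varphi\ge0$ whose support is compact and disjoint from $[\A]-\Omega$. Take $\C(\cdot)=\Ball_{\varphi(\cdot)}$. For $x^\star\in\A$, the sequence $[x^\star]-\omega_t$ has no subsequential limit in the support, so it visits the support finitely often. Thus $\Psi_t(x^\star)=\{x^\star\}$ for large $t$, and $\A$ is not forcing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scope}]
(i) If $L\subseteq H_L$, then $\omega=0$ and $H_L=G_L$. Otherwise $\omega\ne0$. Taking $\C(\cdot)=\Ball_{\varphi(\cdot)}$ with $\varphi(0)\ne\varphi(-\omega)$ then gives a time-dependent compatible rule.

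(ii) Let $F$ be the linear span of $L-L$. The group $H_L\subseteq F$ contains a basis of $F$, so $F/H_L$ is compact. If $0\in\aff L$, then $\bar\ell\in F$, and $(t\omega)$ has a convergent subsequence. Taking differences gives $t_k\to\infty$ with $t_k\omega\to0$. Every integer multiple of $\omega$ is then a subsequential limit, so $\Omega=\overline{\Z\omega}=G_L/H_L$. Now apply Theorem~\ref{thm:main}.

If $0\notin\aff L$, choose a linear functional $\phi$ equal to $1$ on $L$. Let $S_t(x)$ be the ball of radius $(1+e^{t-\phi(x)})^{-1}$. This rule is compatible, and at each $x$ the radius is positive and tends to $0$.

(iii) If $0\notin\aff L$, then $\phi(G_L)\subseteq\Z$, so $G_L\ne X$. The claim now follows from (ii).
\end{proof}

\subsection{Generic menus}

For a reference parameter $j$ and $i\ne j$, put $u_i=(\ell_{e,i}-\ell_{e,j})_e\in\R^N$.

\begin{lemma}[General position]\label{lem:generic}
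Let $F\subseteq\R^N$ be a fixed subspace. For almost every menu, any collection of at most $N-\dim F$ of the $u_i$ is linearly independent modulo $F$. Moreover, almost every menu has the following properties.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item Any collection of at most $n_a$ rows of $P^a$ is linearly independent.
\item For each $j$, every square submatrix of $(u_i)_{i\ne j}$ is nonsingular.
\item If $J\subseteq\Theta$ and $1\le|J|\le N$, the restriction of $\Gamma+\R\one$ to $J$ is dense in $\R^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw all rows of all $P^a$ independently and uniformly, and condition on the rows of parameter $j$. The $u_i$ are then independent. For $\alpha\ne0$, the function $\sum_e\alpha_e\log\lambda_{e,i}$ is real analytic on a product of open simplices. It is nonconstant, since it is unbounded when a single probability with $\alpha_e\ne0$ tends to $0$. Its level sets are therefore null, and $u_i$ almost surely avoids any given proper subspace. Exposing the $u_i$ one at a time proves the first assertion. Property (G2) is the case of coordinate subspaces $F$. Exposing the rows of $P^a$ one at a time proves (G1).

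By Kronecker's theorem, a subgroup of a finite-dimensional real vector space is dense if and only if no nonzero linear functional is integer-valued on it. In (G3) such a functional vanishes on $\one$. With $j\in J$, it gives a nonzero $\alpha$ such that $\sum_{i\in J\setminus\{j\}}\alpha_iu_i=k\in\Z^N$. The first assertion excludes this when applied to the countably many subspaces $F=\R k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
As $\phi$ ranges over the linear functionals on $X$, the vector $(\phi(\ell_e))_e$ ranges over the combinations $\sum_{i\ne j}\alpha_iu_i$. If $N<m$, the $u_i$ span $\R^N$, so some $\phi$ equals $1$ on $L$. If $N\ge m$, then (G3) gives $G_L=X$.

If $N=m$, the $u_i$ are independent modulo $\R\one$. No nonzero functional is then constant on $L$, so the $m-1$ differences $\ell_e-\bar\ell$ form a basis of $X$.

If $N>m$, the $u_i$ are almost surely independent modulo $\R\one+\R k$ for every $k\in\Z^N$. No nonzero functional is then integer-valued on $L-L$, so $H_L=X$. The remaining statements follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:scope}.
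\end{proof}

\section{Proofs for Free Relearning}

\subsection{The welfare bound}

\begin{proof}[Proof of Proposition~\ref{prop:por}]
Write $\delta=\delta_T(\Psi)$. All values lie in $[-1,1]$, so backward induction gives $|V^\pi_{0,t}-V^\pi_{s,t}|\le(T-t)\delta$ for every policy. In an SPE, each action is therefore within $2T\delta$ of the best action for vintage $0$ against the same continuation. Lower expectations are monotone and commute with adding constants. Hence the largest loss of vintage $0$ from date $t$ onward exceeds its largest loss from date $t+1$ onward by at most $2T\delta$. This proves the upper bound.

For the lower bound, fix $x_0$, dates $s\le t<T$, experiments $a_0,\dots,a_t$ and outcomes $y_0,\dots,y_{t-1}$. Let $f$ be a payoff on the outcomes of $a_t$, bounded by $1$, whose lower expectations $\alpha_0$ and $\alpha_s$ under $K_{0,t}$ and $K_{s,t}$ differ. Put $\gamma=(\alpha_0+\alpha_s)/2$ and define the reward as follows.
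\begin{itemize}
\item It is $-1$ if the experiment chosen at some date $j\le t$ is not $a_j$.
\item Otherwise it is $(f(y)-\gamma)/4$ if the first $t$ outcomes are the prescribed ones and the date-$s$ label is $1$. Here $y$ is the outcome of $a_t$.
\item In all remaining cases it is $0$.
\end{itemize}
The last two rewards are at least $-1/2$. By backward induction, every SPE uses the prescribed experiments as long as nobody has deviated. Only the date-$s$ label on the prescribed path then matters.

Label $0$ is worth $0$ to every vintage. At date $t$ on that path, label $1$ is worth $(\alpha_0-\gamma)/4$ to vintage $0$ and the opposite amount to vintage $s$. Each backward step multiplies such a value by a probability in $[\eta,1]$. Thus self $s$ strictly prefers the label that vintage $0$ ranks lower, and the loss at the root is at least $\eta^t|\alpha_0-\alpha_s|/8$. Take the supremum over all the choices.
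\end{proof}

\subsection{Acceptable bets and gluing}

For $A\in\K$ put $\rho_A(z)=\min_{x\in A}\sigma(x)\cdot z$ and $D(A)=\{z:\rho_A(z)\ge0\}$. Then $z\in D(A+x)$ if and only if $e^xz\in D(A)$. Also, $W$ is a closed cone with $\lambda_eW\subseteq W$.

\begin{lemma}[Visible bets]\label{lem:bets}
We have $A\approx B$ if and only if $D(A)$ and $D(B)$ agree on $\bigcup_w\lambda_wU$. In that case they agree on $W$. The relation $\approx$ is closed. For a persistent menu it is invariant under translation by $G_L$.
\end{lemma}

\begin{proof}
A compact convex set of laws is determined by the payoffs with nonnegative lower expectation. For $\Pred_a(A+\ell_w)$ these are the $f$ with $\lambda_w(P^af)\in D(A)$. This proves the first claim. Closedness follows from continuity of $\Pred_a$.

Suppose that $A\approx B$ and that $z\in W$ has $\rho_A(z)\ge0$ and $\rho_B(z)=-2\tau<0$. Write $z=\lim\lambda_{w_k}v_k$ with $v_k\in U$. Every $U_a$ contains $\one$, so
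\[
z_k=\lambda_{w_k}v_k+\tau\lambda_{w_k}/|\lambda_{w_k}|_1\in\lambda_{w_k}U .
\]
The added term has expectation at most $\tau$ under every prior. Its expectation is bounded away from $0$ on the compact set $\sigma A$, uniformly in $k$. Hence $z_k\in D(A)\setminus D(B)$ for large $k$, a contradiction.

By definition, $A\approx B$ implies $A+\ell_e\approx B+\ell_e$. Conversely, if $A+\ell_e\approx B+\ell_e$, then $D(A)$ and $D(B)$ agree on $\lambda_eW$. For a persistent menu this cone contains $\lambda_wv$ for every word $w$ and every mixed $v\in U$. All sets in $\K$ agree on vectors that are not mixed, so $A\approx B$. This gives invariance under $\Gamma$, and closedness extends it to $G_L$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $H$ be a closed subgroup of $X$ and let $S:X\to\K$ be continuous. There is a continuous $\C:X/H\to\K$ with the following property. For every $x$ there is $x'\in x+H$ with $\|x'\|\le\|x\|$ and
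\[
S(x')\subseteq\C([x])\subseteq\co\bigcup\{S(y):y\in x+H,\ \|y\|\le\|x\|+1\}.
\]
\end{lemma}

\begin{proof}
Put $\chi(y)=(1+\dist(y,H)-\|y\|)_+\in[0,1]$. On $x+H$, this continuous function equals $1$ at a point $x'$ of least norm, and it vanishes where $\|y\|\ge\|x\|+1$. Let $p(y)$ be the point of least Euclidean norm in $\conv\sigma S(y)$. It depends continuously on $y$. Using Haar measure on $H$, define
\[
b(x)=\frac{\int_H\chi(x+h)p(x+h)\,dh}{\int_H\chi(x+h)\,dh}
\]
and
\[
Y(x)=\{b(x)\}\cup\bigcup_{h\in H}\bigl[\chi(x+h)\,\sigma S(x+h)+(1-\chi(x+h))\,b(x)\bigr].
\]
The denominator is positive, and both maps are $H$-periodic. For $x$ in a bounded set, only $h$ in a fixed compact subset of $H$ matter. Hence $b$ is continuous, and $Y$ is a continuous map into the compact subsets of the open simplex. The map $\C([x])=\clr Y(x)$ satisfies both inclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
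(i) Let $\Psi$ be free. By Lemma~\ref{lem:bets}, the vectors $h\in G_L$ such that $\Psi_0(x+h)\approx\Psi_0(x)+h$ for all $x$ form a closed group. By \eqref{eq:free},
\[
\Psi_0(x+\ell_e-\bar\ell)+\bar\ell\approx\Psi_1(x+\ell_e)\approx\Psi_0(x)+\ell_e ,
\]
so this group contains $H_L$. Translating back gives $x+S_0(y)\approx\Psi_0(x)$ for every $y\in x+H_L$.

Apply Lemma~\ref{lem:glue} to $S_0$. Predictive sets are monotone under inclusion. They are unchanged by $\co$ and by compact unions of equivalent sets. Hence $x+\C([x])\approx\Psi_0(x)$. Using \eqref{eq:free} again,
\[
\Psi_t(x)\approx\Psi_0(x-t\bar\ell)+t\bar\ell\approx x+\C([x]-t\omega).
\]

(ii) In the first case $\ell_\nu=0$ for some $\nu$ with all entries at least $1$. By Dirichlet's approximation theorem, positive integer multiples of $\nu$ come arbitrarily close to $\Z^N$. The nearest integer vectors are the letter counts of words $w_k$ that contain every letter and satisfy $\ell_{w_k}\to0$. For $v\in U$, the vectors $\exp(\ell_{w_k})v$ lie in $\lambda_eW$ and converge to $v$.

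In the second case $W=\R^m$, and $A\approx B$ means $\co A=\co B$. Condition \eqref{eq:free} then says that $\co\Psi$ is compatible.

(iii) Let $S$ be the shape of a free time-independent $M$-regular rule. Condition \eqref{eq:free} gives $x+S(x-\ell_w)\approx x+S(x)$ for all $x$ and $w$. Put $\Sigma=\sum_e\ell_e$. By the Arzel\`a--Ascoli theorem, a subsequence of the maps $S(\,\cdot-k\Sigma)$, $k\ge1$, converges pointwise to an $M$-Lipschitz map $S^\infty$. For $g\in\Gamma$ and large $k$, the vector $k\Sigma-g$ equals $\ell_w$ for some word $w$. Since $\approx$ is closed, $x+S^\infty(x+g)\approx x+S(x)$. The map
\[
\widetilde S(x)=\overline{\textstyle\bigcup_{g\in\Gamma}S^\infty(x+g)}\subseteq\Ball_M
\]
is $M$-Lipschitz and $\Gamma$-periodic, hence $G_L$-periodic. It satisfies $x+\widetilde S(x)\approx x+S(x)$.

The converse implications in (i) and (iii) were noted after \eqref{eq:free}.
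\end{proof}

\subsection{The sign test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Step 1: passing the test gives persistence.}
Assume (G1)--(G3). The closed cone $W_*=\bigcap_w\lambda_wW$ satisfies $\lambda_eW_*=W_*$, because $\lambda_e\lambda_wW\subseteq\lambda_wW$. It is therefore invariant under multiplication by $\exp(g)$ for $g\in\Gamma+\R\one$. We show that it contains every mixed $v\in U$. Approximating by $v+\tau\one$, we may assume that $v$ has no zero entry.

Let $c\in U_a$ and $\nu$ be supplied by the test. Let $J$ be the support of $c$, let $I=\Theta\setminus J$, and choose the reference parameter $j$ in $J$. Consider the linear forms $\nu_e$ and $u_i\cdot\nu$, $i\ne j$, on $\R^N$. All are nonnegative at $\nu$, and by (G2) any $N$ of them are independent. Since $\nu\ne0$, those that vanish at $\nu$ number fewer than $N$ and are independent. They include the forms with $i\in J\setminus\{j\}$, so $|J|\le N$. A small perturbation of $\nu$ keeps these $|J|-1$ forms at zero and makes all the others positive. We may thus assume that every $\nu_e>0$ and that $J=\arg\min_i\ell_{\nu,i}$.

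Let $w_k$ contain the letter $e$ exactly $\lfloor k\nu_e\rfloor$ times, and put $\mu_k=\lambda_{w_k}/\lambda_{w_k,j}$. Since $\ell_{w_k}=k\ell_\nu+O(1)$, the entries of $\mu_k$ in $I$ tend to infinity. Along a subsequence, its entries in $J$ converge to a positive vector $\mu_J$.

The nonzero vector $c\in U_a$ vanishes on $I$, so (G1) gives $|I|<n_a$. By (G1) again, the restriction map $U_a\to\R^I$ has a linear right inverse $R$. For any $\zeta\in\R^I$,
\[
\mu_k\bigl(c+R(\zeta/\mu_{k,I})\bigr)\longrightarrow(\zeta,\mu_Jc_J)\in\R^I\times\R^J .
\]
For each word $w$, the left side lies in $\lambda_wW$ when $k$ is large. Hence $W_*$ contains $\R^I\times\{\mu_Jc_J\}$. By invariance and (G3), $W_*$ contains every vector that has the signs of $c$ on $J$. In particular, it contains $v$.

\emph{Step 2: failing the test gives a bet that expires.}
Let the test fail at $v$, and let $O$ be the open orthant containing $v$. We claim that no sequence $\lambda_{w_k}v_k$ with $v_k\in U$ and $|w_k|\to\infty$ converges to a point of $O$.

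Suppose that one does. Along a subsequence, $v_k/|v_k|_1\to c\in U\setminus\{0\}$ and the letter frequencies of $w_k$ converge to some $\nu$. Clearly $c_iv_i\ge0$ for all $i$. If $c_j\ne0$, then for every $i$ the ratio $\lambda_{w_k,j}/\lambda_{w_k,i}$ is bounded above, because it has the order of $|v_{k,i}/v_{k,j}|$. Taking logarithms and dividing by $|w_k|$ gives $\ell_{\nu,j}\le\ell_{\nu,i}$. So the support of $c$ ties for last, contrary to the choice of $v$.

Let $W_1=\bigcup_e\lambda_eW$, which is the closure of $\bigcup_{|w|\ge1}\lambda_wU$. By the claim, each point of $W_1\cap O$ is a limit along words of bounded length. It therefore equals $\lambda_wv'$ with $|w|\ge1$ and $v'\in U\cap O$. If $U\cap O$ were contained in $W_1$, we could iterate and write $v=\lambda_{w_k}v_k$ with $|w_k|\to\infty$, contradicting the claim. Replacing $v$ by another point of $U\cap O$, we may thus assume that $v\notin W_1$.

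\emph{Step 3: an expiring bet gives a free rule with no compatible equivalent.}
Since $v$ is mixed, there is an interior prior $q_0$ with $q_0\cdot v=0$. Let $\bar v\ne0$ be the orthogonal projection of $v$ on $X$. Choose $K\in\K$ so that $\sigma K$ is a small Euclidean ball in the simplex, with $q_0$ on its boundary and inward normal $\bar v$ there. For small $\tau\ge0$, put
\[
K_\tau=K\cup\{\clr(q_0-\tau\bar v)\}.
\]
Then $K_0=K$ and $v\in D(K)$, while $v\notin D(K_\tau)$ for $\tau>0$.

There is $\tau_0>0$ such that $D(x+K_\tau)$ and $D(x+K)$ agree on $W_1$ whenever $\|x\|\le\tau_0$ and $\tau\le\tau_0$. Otherwise there are $x_k\to0$, $\tau_k\to0$ and unit vectors $z_k\in W_1\cap D(x_k+K)$ with $(q_0-\tau_k\bar v)\cdot(e^{x_k}z_k)<0$. A limit point $z$ lies in $W_1\cap D(K)$ and has $q_0\cdot z=0$. Thus $q_0$ minimizes $q\cdot z$ on the ball, and the projection of $z$ on $X$ is $\alpha\bar v$ with $\alpha\ge0$. The vector $z-\alpha v$ is constant and orthogonal to $q_0$, so $z=\alpha v$ and $\alpha>0$. This contradicts $v\notin W_1$.

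Define $S_0(x)=K_{(\tau_0-\|x\|)_+}$, and $S_t\equiv K$ for $t\ge1$. This rule is continuous. It satisfies \eqref{eq:free} by Lemma~\ref{lem:bets}, since $\lambda_wW\subseteq W_1$ for $|w|\ge1$. So it is free.

Suppose that $0\in\aff L$ and that $\widetilde\Psi$ is an equivalent compatible rule. The proof of Corollary~\ref{cor:scope} gives $t_k\to\infty$ with $t_k\omega\to0$, so $\widetilde\Psi_{t_k}(0)\to\widetilde\Psi_0(0)$. Since $\widetilde\Psi_{t_k}(0)\approx K$ and $\widetilde\Psi_0(0)\approx K_{\tau_0}$, closedness gives $K\approx K_{\tau_0}$. But $v\in U$ separates these sets. Hence the menu is not rigid.

The boxed equivalences follow from Theorem~\ref{thm:free}(i), because almost every menu with $N\ge m$ has $G_L=X$ and hence $0\in\aff L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
(i) Let $m\le3$. By (G1) and Theorem~\ref{thm:free}, only the case of $m=3$ with all experiments binary remains. Take a mixed $v\in U_a$, and label the parameters so that the success probabilities of $a$ satisfy $\theta_1<\theta_2<\theta_3$. Since $v$ is affine in $\theta$, we have $v_1v_3<0$. Choose $\nu_0,\nu_1>0$ so that
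\[
\theta\mapsto\nu_1\log\theta+\nu_0\log(1-\theta)
\]
takes the same value at $\theta_1$ and $\theta_3$. By concavity, $\{1,3\}$ ties for last. One of the vectors $\pm(\theta-\theta_2\one)$ is then the witness required by the test.

Let $m\ge4$, and start from $m$ copies of a binary experiment with $\theta_1<\dots<\theta_m$. Strict concavity gives $\arg\min_i\ell_{\nu,i}\subseteq\{1,m\}$ for every frequency vector $\nu$. By compactness, the same holds for all nearby menus. A nonzero vector of $U$ has at most one zero, so its support has at least three elements. These menus therefore fail the test, and they have $N=2m\ge m$. Theorem~\ref{thm:test} applies.

(ii) For $n<m$, use Proposition~\ref{prop:generic}(i) and Corollary~\ref{cor:scope}(ii). For $n\ge m$, almost every experiment has rank $m$ and $G_L=X$. If $\Psi$ is free and has an anchor, then $\co\Psi$ is compatible, and by \eqref{eq:hull} it has the same anchor. By Corollary~\ref{cor:scope}(iii), $\co\Psi$ is the singleton rule, and so is $\Psi$.
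\end{proof}

\section{Proofs for Stability}

The function $\varrho_\varepsilon$ is $1$-Lipschitz, is nondecreasing in $\varepsilon$, and satisfies
\begin{equation}\label{eq:cost}
\varrho_\varepsilon(x)\le\|x\|,\qquad|\varrho_\varepsilon(x+Ek)-\varrho_\varepsilon(x)|\le\varepsilon|k|_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Upper bound.} Let $\Psi$ be $M$-regular with $\PoR_T(\Psi)\le\varepsilon$. Put $\widehat S_t=\co S_t$. By \eqref{eq:hull}, these maps are $M$-Lipschitz with values inside $\Ball_M$. Proposition~\ref{prop:por} gives $\Dop(K_{0,t},K_{t,t})\le C\varepsilon$. For an experiment of rank $m$, the linear map $q\mapsto qP^a$ is injective. Since $\sigma$ is bi-Lipschitz on bounded sets,
\begin{equation}\label{eq:step}
d\bigl(\widehat S_t(x+\ell_w),\widehat S_0(x)\bigr)\le C\varepsilon\qquad(|w|=t<T)
\end{equation}
for $x$ in any fixed ball, with $C$ depending on the ball. Two applications with $t=1$ give, again on any fixed ball,
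\begin{equation}\label{eq:swap}
d\bigl(\widehat S_0(x+\ell_e-\bar\ell),\widehat S_0(x)\bigr)\le C\varepsilon .
\end{equation}

Put $r_1=r+T\|\bar\ell\|$. Take $\|x\|\le r_1$ and $h\in H_L$ with $\|h\|\le2r_1+1$. Let $k$ attain $\varrho_\varepsilon(h)$. Then $\|Ek\|\le2\|h\|$. There is a lattice path from $0$ to $k$ with $|k|_1$ unit steps that stays within sup-distance $1$ of the segment $[0,k]$. To obtain it, round $\tau k$ toward zero as $\tau$ runs from $0$ to $1$, changing one coordinate at a time. The image of the path under $E$ lies in a ball that does not depend on $h$ or $\varepsilon$. Summing \eqref{eq:swap} along the path and using the Lipschitz bound gives
\[
d\bigl(\widehat S_0(x+h),\widehat S_0(x)\bigr)\le C\varepsilon|k|_1+M\|h-Ek\|\le C\varrho_\varepsilon(h).
\]
By compactness, each such $h$ is within distance $1$ of one of finitely many points of $E\Z^{N-1}$. So \eqref{eq:cost} gives $\varrho_\varepsilon(h)\le C\vartheta(\varepsilon)$.

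Apply Lemma~\ref{lem:glue} to $\widehat S_0$. For $\|x\|\le r_1$, the estimate just proved and \eqref{eq:hull} put both bounding sets within $C\vartheta(\varepsilon)$ of $\widehat S_0(x)$. The same is then true of $\co\C([x])$, which lies between them. Combining this with \eqref{eq:step} at $x-t\bar\ell$ yields
\[
d\bigl(\widehat S_t(x),\co\C([x]-t\omega)\bigr)\le C\vartheta(\varepsilon)\qquad(t<T,\ \|x\|\le r).
\]

\emph{Lower bound.} For $0<c_0\le1$, let $S_t(x)$ be the ball of radius $c_0\min\{1,\varrho_\varepsilon(x-t\bar\ell)\}$. This rule is $M$-regular. Along any history, $x_s-s\bar\ell=x_0+Ek$ with $|k|_1\le s$. By \eqref{eq:cost}, $d(S_s(x_s),S_0(x_0))\le c_0T\varepsilon$. Since $\sigma$ is globally Lipschitz, Proposition~\ref{prop:por} gives $\PoR_T\le\varepsilon$ once $c_0$ is a small enough constant.

A compatible rule has the same date-$0$ shape at $0$ and at any $h\in H_L$. For $\|h\|\le1$, its distance from our rule is therefore at least $c_0\varrho_\varepsilon(h)/2$.

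Finally, take $S_0\equiv\{0\}$ and $S_t\equiv\Ball_{c_0\varepsilon}$ for $t\ge1$. This rule also has $\PoR_T\le\varepsilon$. A compatible rule has $\widetilde S_1(\bar\ell)=\widetilde S_0(0)$, so its distance from this rule is at least $c_0\varepsilon/2$. The two examples together give $\mathcal R(\varepsilon)\ge c_0\vartheta(\varepsilon)/4$.

If $H_L$ is discrete, it equals $E\Z^{N-1}$ and has finitely many points in the unit ball. Then $\varepsilon\le\vartheta(\varepsilon)\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
By (G1), almost every experiment with $n\ge m$ has rank $m$, so it suffices to estimate $\vartheta$. For $n=m$, the group $H_L$ is a lattice by Proposition~\ref{prop:generic}. Let $n>m$, so that $H_L=X$. Put $p=m-1$, $s=n-m$ and $\kappa=p+s=n-1$.

In the coordinates $(x_i-x_m)_{i<m}$, the matrix $E$ is a $p\times\kappa$ matrix of log odds ratios. Given row $m$ of the experiment, the map from its row $i$ to row $i$ of $E$ is a diffeomorphism onto $\R^\kappa$. Thus $E=[E_1\ E_2]$ has an absolutely continuous law, and so does the $p\times s$ matrix $B=E_1^{-1}E_2$. A linear change of coordinates affects only the constants. We may therefore write $Ek=k'+Bk''$ with $k'\in\Z^p$ and $k''\in\Z^s$. Below, $|\cdot|$ is the Euclidean norm.

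\emph{Lower bound.} For $Q\ge1$, at most $CQ^s$ points $Ek$ with $|k|_1\le Q$ lie in $\Ball_2$, since each $k''$ allows boundedly many $k'$. Comparing volumes, some $h\in\Ball_1$ is at distance at least $cQ^{-s/p}$ from every $Ek$ with $|k|_1\le Q$. Hence $\varrho_\varepsilon(h)\ge\min\{\varepsilon Q,cQ^{-s/p}\}$. Taking $Q=\varepsilon^{-p/\kappa}$ gives $\vartheta(\varepsilon)\ge c\,\varepsilon^{s/\kappa}$.

\emph{Upper bound.} We use the transference theorem of \citet{Ban1993}: for a lattice of full rank in $\R^\kappa$, the covering radius times the length of a shortest nonzero dual vector is at most $\kappa$.

For a large integer $u$, put $\varepsilon=2^{-u}$, $\delta=\varepsilon^{s/\kappa}u^{2/\kappa}$ and $Q=\delta/\varepsilon$, so that $\delta<1<Q$. The lattice
\[
\Lambda=\bigl\{\bigl((k'+Bk'')/\delta,\ k''/Q\bigr):k'\in\Z^p,\ k''\in\Z^s\bigr\}
\]
has dual
\[
\Lambda^*=\bigl\{\bigl(\delta j,\ Q(i-B^\top j)\bigr):j\in\Z^p,\ i\in\Z^s\bigr\}.
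\]
A nonzero dual vector of length at most $1$ requires $0<|j|\le1/\delta$ and $\dist(B^\top j,\Z^s)\le1/Q$. If $B$ is uniform on a unit cube and $j\ne0$, then $B^\top j$ is uniform modulo $\Z^s$. The probability that such a dual vector exists is therefore at most $C\delta^{-p}Q^{-s}=Cu^{-2}$. By the Borel--Cantelli lemma, for almost every $B$ the covering radius of $\Lambda$ is at most $\kappa$ for all large $u$.

For $h\in\Ball_1$, approximate $(h/\delta,0)$ by a point of $\Lambda$. This gives $|h-Ek|\le\kappa\delta$ and $|k''|\le\kappa Q$, and hence $|k|_1\le CQ$. Thus $\varrho_\varepsilon(h)\le C(\varepsilon Q+\delta)=2C\delta$. Monotonicity in $\varepsilon$ extends the estimate from small dyadic values to all $0<\varepsilon\le1/2$, after enlarging $C$.
\end{proof}

\end{document}
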